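\documentclass[12pt, reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amssymb,mathtools}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\core}{\mathrm{core}}
\newcommand{\KDE}{\mathrm{KDE}}

\title[Sharp Coreset Bounds for Radial Kernels]{Sharp Coreset Bounds for Radial Kernels via the Squared Kernel Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Bozzai and Rothvoss used chaining to bound the coreset complexity of decreasing radial positive definite kernels, assuming that Dudley's entropy integral for the kernel distance converges. We determine how far this can be improved for bounded data in each fixed dimension $d\geq 3$. For every modulus of continuity, the worst-case discrepancy and coreset size are given, up to constant factors, by a truncated entropy integral for the \emph{square} of the kernel distance. For example, among kernels $\kappa(|x-y|)$ with $1-\kappa(t)\leq \ln^{-p}(e/t)$ near $0$, the worst-case coreset size has order $\frac1\varepsilon$ for $p>\frac12$, order $\frac1\varepsilon\log\log\frac1\varepsilon$ for $p=\frac12$, and order $\frac1\varepsilon\log^{1/2-p}\frac1\varepsilon$ for $p<\frac12$, whereas Dudley's condition requires $p>1$. The main step is a lower bound in which the errors forced at many different scales add up at a single query point.
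\end{abstract}
\maketitle

\section{Introduction}

The \textit{kernel density estimator} of a finite data set $X\subseteq\R^d$ with respect to a kernel $K:\R^d\times\R^d\to\R$ is the function
\[
\KDE_X(y)=\frac{1}{|X|}\sum_{x\in X}K(x,y).
\]
The cost of storing and evaluating it grows with $|X|$, so one would like to replace $X$ by a small subset with almost the same estimator. We study how the size of such a subset depends on the regularity of the kernel. Our data sets lie in the Euclidean unit ball $B_2^d$, while queries range over all of $\R^d$.

\begin{definition}[Coreset Complexity]
An \textit{$\varepsilon$-coreset} of $X$ is a nonempty set $Q\subseteq X$ with $\|\KDE_X-\KDE_Q\|_\infty\leq\varepsilon$. We write $\core_K(\varepsilon)$ for the least $m$ such that every finite $X\subseteq B_2^d$ has an $\varepsilon$-coreset with at most $m$ points.
\end{definition}

Throughout, $d\geq2$ is fixed. Unless we say otherwise, the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $d$.

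\subsection{Kernel Discrepancy}

We consider kernels that depend only on $x-y$, and write $K(x-y)$ for $K(x,y)$. We identify a function $\beta:X\to\R$ with the measure $\sum_x\beta(x)\delta_x$, so that $(K*\beta)(y)=\sum_x\beta(x)K(x,y)$.

\begin{definition}[Kernel Discrepancy]
We set
\[
\disc_K(X)=\min_{\beta\in\{\pm1\}^X}\sup_{y\in\R^d}\Big|\sum_{x\in X}\beta(x)K(x,y)\Big|,\qquad \disc_K(n)=\sup_{X\subseteq B_2^d,\ |X|=n}\disc_K(X).
\]
\end{definition}

Suppose that $|K|\leq1$ and that the two classes of a coloring $\beta$ differ in size by at most one. Discarding one class then changes the estimator by $O((1+\|K*\beta\|_\infty)/|X|)$. Repeating this step is the standard \textit{halving} construction of coresets \cite{CM,Ph}.

\subsection{Radial Kernels and the Kernel Distance}

By a \textit{radial kernel} we mean a continuous kernel $K(x,y)=\kappa(|x-y|)$ with $\kappa(0)=1$ that is positive definite, in the sense that its Gram matrices are positive semidefinite. We call it \textit{decreasing} if $\kappa$ is strictly decreasing. The \textit{kernel distance} $D_K$ is given by $D_K(x,y)^2=2-2\kappa(|x-y|)$.

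\begin{definition}[Modulus]
A \textit{modulus} is a continuous nondecreasing function $\omega:[0,1]\to[0,1]$ with $\omega(0)=0$ and $\omega(t)\geq t$. A radial kernel \textit{has modulus $\omega$} if $1-\kappa(t)\leq\omega(t)$ for all $t\in[0,1]$.
\end{definition}

The modulus also records the bandwidth and the radius of the data. Indeed, the profile $\kappa(\alpha t)$ on a ball of radius $r$ is equivalent to the profile $\kappa(\alpha rt)$ on the unit ball.

\subsection{Summary of Earlier Results}

Phillips \cite{Ph} obtained coresets of size $O(1/\varepsilon)$ on the line, and in higher dimensions he constructed colorings by matching nearby points. Phillips and Tai \cite{PT} used Banaszczyk's theorem to reach size $O(\frac{\sqrt d}{\varepsilon}\sqrt{\log(1/\varepsilon)})$ for Lipschitz positive definite kernels with suitable decay, and they proved a lower bound of $\Omega(\sqrt d/\varepsilon)$. The logarithm was removed by Karnin and Liberty \cite{KL} for analytic kernels when data and queries lie in a small ball, and by Tai \cite{Tai} for the Gaussian kernel in fixed dimension. Cohen \cite{Co} observed that Tai's bound carries over to the exponential and Hellinger kernels. Kernel thinning \cite{DM} is another construction with guarantees of this kind.

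Our starting point is the work of Bozzai and Rothvoss \cite{BR}, who combined the Gram--Schmidt walk with chaining. They treat decreasing radial kernels $\kappa(\alpha|x-y|)$ that satisfy
\begin{equation}\label{dudley}
\int_0\sqrt{\ln\frac{1}{\kappa^{-1}(1-r^2/2)}}\ \mathrm{d}r=O(1),
\end{equation}
where the integral extends over the domain of the integrand. This is Dudley's entropy condition for $D_K$. Their Theorem 1.8 bounds the discrepancy by $O(\sqrt{\log(2+\alpha r_Q)})$, where $r_Q$ is the radius of the relevant set of queries. Their Theorem 1.9 bounds it by $O(\sqrt{\log\kappa^{-1}(1/n)})$.

These results leave open whether a condition like \eqref{dudley} is needed at all. In fixed dimension, the lower bounds in the papers above are $\Omega(1/\varepsilon)$ for positive definite kernels, however rough the kernel is.

\begin{table}[ht]
\centering\small
\begin{tabular}{c|c|c}
Phillips and Tai \cite{PT} & $O(\sqrt{\log n})$ & Lipschitz, decaying\\
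Tai \cite{Tai} & $O(1)$ & Gaussian\\
Bozzai and Rothvoss \cite{BR} & $O(\sqrt{\log\kappa^{-1}(1/n)})$ & condition \eqref{dudley}, e.g.\ $p>1$\\
New & $\Theta(1)$ & $p>1/2$\\
New & $\Theta(\log\log n)$ & $p=1/2$\\
New & $\Theta(\log^{1/2-p}n)$ & $0<p<1/2$
\end{tabular}\vspace{2mm}
\caption{Discrepancy in fixed dimension. The new rows give the worst case for bounded data and the modulus $\omega_p(t)=\max\{t,\ln^{-p}(e/t)\}$.}
\end{table}

\subsection{Our Contributions}

All of our bounds are expressed through one quantity.

\begin{definition}[Squared Entropy Integral]
For a modulus $\omega$ and $1\leq n\leq\infty$, let
\[
J_\omega(n)=\int_0^1\sqrt{\ln\big(e\min\{n,1/t\}\big)}\dd\omega(t)=1+\frac12\int_{1/n}^1\frac{\omega(t)}{t\sqrt{\ln(e/t)}}\dd t .
\]
\end{definition}

Suppose that $\omega=1-\kappa$ near $0$, and substitute $\omega(t)=r^2/2$. The condition $J_\omega(\infty)<\infty$ then becomes \eqref{dudley} with $\mathrm{d}r$ replaced by $r\dd r$. It is therefore Dudley's condition for $D_K^2$ in place of $D_K$.

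\begin{theorem}\label{upper}
Let $d\geq2$, and let $K$ be a radial kernel with modulus $\omega$. Then for all $n\geq1$ and $\varepsilon\in(0,1)$,
\[
\disc_K(n)\lesssim J_\omega(n)\qquad\text{and}\qquad\core_K(\varepsilon)\lesssim \frac{J_\omega(1/\varepsilon)}{\varepsilon}.
\]
The colorings and coresets can be found in randomized polynomial time.
\end{theorem}

This theorem assumes nothing about monotonicity or decay. Our main result is that it is optimal for every modulus, even among decreasing kernels.

\begin{theorem}\label{lower}
Let $d\geq3$, and let $\omega$ be any modulus. Then for all $n\geq1$ and $\varepsilon\in(0,1)$,
\[
\sup_K\ \disc_K(n)\gtrsim J_\omega(n)\qquad\text{and}\qquad\sup_K\ \core_K(\varepsilon)\gtrsim\frac{J_\omega(1/\varepsilon)}{\varepsilon},
\]
where $K$ ranges over the positive, decreasing radial kernels with modulus $\omega$. For $d=2$ the same bounds hold when $K$ ranges over all radial kernels with modulus $\omega$.
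\end{theorem}

The construction also produces kernels that do not depend on $n$ or $\varepsilon$. This gives the exact replacement for \eqref{dudley}.

\begin{coro}\label{threshold}
For $d\geq3$ and a modulus $\omega$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\int_0^1\frac{\omega(t)}{t\sqrt{\ln(e/t)}}\dd t<\infty$;
\item[(ii)] every decreasing radial kernel with modulus $\omega$ has $\sup_n\disc_K(n)<\infty$;
\item[(iii)] every decreasing radial kernel with modulus $\omega$ has $\sup_{\varepsilon<1}\varepsilon\,\core_K(\varepsilon)<\infty$.
\end{enumerate}
\end{coro}

In Section \ref{apps} we derive the new rows of the table, and we show that both general bounds of \cite{BR} are attained within their class of kernels. In Section \ref{nonradial} we show that the gain from $D_K$ to $D_K^2$ cannot be deduced from covering numbers alone.

\section{Preliminaries}

\subsection{The Gram--Schmidt Walk and Sudakov's Inequality}

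The upper bound uses the following theorem, whose algorithm needs only the inner products of the given vectors.

\begin{theorem}[Gram--Schmidt Walk \cite{BDGL}]\label{gs}
Given vectors $v_1,\dots,v_n$ of norm at most $1$ in a real Hilbert space, one can sample in polynomial time signs $\beta_i\in\{\pm1\}$ such that $\langle\sum_i\beta_iv_i,u\rangle$ is $O(\|u\|)$-subgaussian for every vector $u$.
\end{theorem}

The lower bound uses a partial converse of Dudley's inequality.

\begin{theorem}[Sudakov's Inequality, see \cite{Ve}]\label{sud}
Let $(G_t)_{t\in T}$ be a centered Gaussian process. Let $\mathcal N(r)$ be the number of balls of radius $r$ needed to cover $T$ in the pseudometric $(\E|G_t-G_{t'}|^2)^{1/2}$. Then $r\sqrt{\ln\mathcal N(r)}\lesssim\E\sup_tG_t$.
\end{theorem}

We also use that a ball of radius $r$ in $\R^m$ contains at most $(1+2r/r')^m$ points at mutual distances greater than $r'$. In particular, it can be covered by this many balls of radius $r'$.

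\subsection{Fourier Transforms and Spectral Measures}

We write $\mathrm e(t)=e^{2\pi it}$ and $\hat f(\xi)=\int f(x)\mathrm e(-x\cdot\xi)\dd x$. The Sobolev norms are $\|f\|_{H^t}^2=\int|\hat f(\xi)|^2(1+|\xi|^2)^t\dd\xi$. We fix
\[
s:=d+1,
\]
so that $\|f\|_\infty\lesssim\|f\|_{H^s}$. The Fourier transform of $|x|^{1-d}$ is a positive multiple of $|\xi|^{-1}$. Hence, for compactly supported $f$ that is a bounded real function or a positive measure,
\begin{equation}\label{energy}
\|f\|_{H^{-1/2}}^2\lesssim\iint|y-y'|^{1-d}f(y)f(y')\dd y\dd y'.
\end{equation}

Let $\Omega(|x|)$ be the Fourier transform of the uniform probability measure on the unit sphere. The standard Bessel estimates \cite{St} are
\begin{equation}\label{bessel}
|\Omega(u)|+|\Omega'(u)|\lesssim(1+u)^{-(d-1)/2},\qquad|\Omega'(u)|\lesssim u .
\end{equation}
By Bochner's theorem, radial kernels are exactly the Fourier transforms of rotation invariant probability measures $\mu$. We call $\mu$ the \textit{spectral measure}, and we have $\kappa(t)=\int\Omega(t|\xi|)\dd\mu(\xi)$. Since $d\geq2$, we have $\sup_{u\geq1}\Omega(u)<1$, and therefore
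\begin{equation}\label{tail}
\mu\{|\xi|\geq1/t\}\lesssim1-\kappa(t).
\end{equation}

\section{Proof of Theorem \ref{upper}}

As in \cite{Ph}, we give opposite signs to nearby points, and as in \cite{PT,BR}, we balance feature vectors. The square arises because we gain a factor $\sqrt\omega$ twice: once from the short pairs, and once from the high frequency part of the query.

\begin{lemma}\label{net}
Let $K$ be a radial kernel and $X$ a set of $N\geq2$ points. There is a set $Y_0$ of $N^{O(1)}$ points such that each $y\in\R^d$ has some $y'\in Y_0$ with $\max_{x\in X}|K(x,y)-K(x,y')|\leq1/N$.
\end{lemma}

\begin{proof}
In the formula for $\kappa$, replace $\Omega(u)$ by $\Omega(\min\{u,CN^2\})$ for a large constant $C$. By \eqref{bessel}, this changes $\kappa$ by at most $1/(4N)$, and the new function is continuous with total variation $O(N^2)$. So $[0,\infty)$ splits into $O(N^3)$ intervals, on each of which $\kappa$ varies by at most $1/N$.

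Consider the $O(N^4)$ spheres centered in $X$ whose radii are endpoints of these intervals. The map $y\mapsto(y,|y|^2)$ turns them into hyperplanes in $\R^{d+1}$, so they determine $N^{O(1)}$ sign patterns. Take one query for each pattern.
\end{proof}

\begin{lemma}\label{group}
Let $K$ have modulus $\omega$, let $T\geq2$, and put $\eta=1/(2d+6)$. Suppose that $X\subseteq B_2^d$ has at most $(3T)^d$ points and is partitioned into pairs of length at most $T^{-1/2}$. Then one can sample a coloring $\beta$ with opposite signs on each pair such that
\[
\E\|K*\beta\|_\infty\lesssim\omega(T^{-\eta})\sqrt{\ln T}+T^{-1/4}.
\]
\end{lemma}

\begin{proof}
Put $w=\omega(T^{-\eta})$ and $\sigma=(d+3)/2$. Let $\phi(x)$ be the function $\xi\mapsto\mathrm e(x\cdot\xi)$ in $L^2(\mu)$, viewed as a real Hilbert space. Each pair $\{x,x'\}$ satisfies $\|\phi(x)-\phi(x')\|^2\leq2w$ and $\|\delta_x-\delta_{x'}\|_{H^{-\sigma}}\lesssim|x-x'|$. Thus the vectors
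\[
w^{-1/2}\big(\phi(x)-\phi(x')\big)\oplus T^{1/2}(\delta_x-\delta_{x'})\ \in\ L^2(\mu)\oplus H^{-\sigma}
\]
have norm $O(1)$. Their inner products are determined by values of $K$ and of an explicit Mat\'ern kernel. We orient the pairs using Theorem \ref{gs}.

Split $K=K^{\mathrm{lo}}+K^{\mathrm{hi}}$ by restricting $\mu$ to $|\xi|\leq T^\eta$ and to $|\xi|>T^\eta$. We have $K^{\mathrm{hi}}(x,y)=\langle\phi(x),1_{|\xi|>T^\eta}\phi(y)\rangle$, and the second vector has norm $O(\sqrt w)$ by \eqref{tail}. So $(K^{\mathrm{hi}}*\beta)(y)$ is $O(w)$-subgaussian for every $y$. Moreover, $K^{\mathrm{hi}}$ is $O(w)$ times a radial kernel. Lemma \ref{net} and a union bound give $\E\|K^{\mathrm{hi}}*\beta\|_\infty\lesssim w\sqrt{\ln T}$.

For $|\xi|\leq T^\eta$, the function $x\mapsto\mathrm e(x\cdot\xi)$ agrees on $B_2^d$ with a function of $H^\sigma$ norm $O(T^{\eta\sigma})=O(T^{1/4})$. Hence $\E|\hat\beta(\xi)|\lesssim T^{-1/4}$. The lemma follows because $\|K^{\mathrm{lo}}*\beta\|_\infty\leq\int_{|\xi|\leq T^\eta}|\hat\beta|\dd\mu$.
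\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
Let $|X|=n$. Repeatedly remove a closest pair from $X$, until at most one point remains. The points in pairs of length greater than $1/T$ are at mutual distances greater than $1/T$. For $T\geq1$ there are thus at most $(3T)^d$ of them.

Let $T_j=2^{2^j}$, and let $m\geq1$ be minimal with $T_m\geq n$. For $1\leq j<m$, group $j$ consists of the pairs with length in $(1/T_j,1/T_{j-1}]$. Group $m$ consists of the pairs of length at most $1/T_{m-1}$. We color group $j$ by Lemma \ref{group} with $T=T_j$, and we give the remaining $O(1)$ points a balanced coloring. Then
\[
\E\|K*\beta\|_\infty\lesssim1+\sum_{j=1}^m2^{j/2}\omega(T_j^{-\eta})=1+\int_0^1\sum_{1\leq j\leq m:\ T_j^\eta\leq1/t}2^{j/2}\dd\omega(t)\lesssim J_\omega(n).
\]
The color classes differ in size by at most one, so we can apply halving. For $N\geq n$, the definition gives $J_\omega(N)\leq J_\omega(n)\sqrt{\ln(eN)/\ln(en)}$. Halving down to $\Theta(n)$ points therefore has total expected error $O(J_\omega(n)/n)$. By the same inequality, this is at most $\varepsilon/2$ when $n=CJ_\omega(1/\varepsilon)/\varepsilon$ and $C$ is large. Markov's inequality completes the proof.
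\end{proof}

\section{Proof of Theorem \ref{lower}}

Our kernel will contain components at frequencies $R_1\ll R_2\ll\cdots$, and our data set will contain one layer for each component. For any coloring, layer $j$ will force an error of order $\sqrt{\ln R_j}$ in component $j$. Two obstacles must be overcome to add these errors.

First, the errors could occur at different queries. We therefore test against a nonnegative function that is refined once per scale. This follows the Riesz product method, which Hal\'asz \cite{Ha} used in discrepancy theory. Our factors are exponentials of Gaussian fields, as in Kahane's multiplicative chaos \cite{Ka}. At a single scale, the closest argument we know is that of Bilyk, Neumayer and Ullrich \cite{BNU}, who use such exponentials to prove a small ball inequality for the Brownian sheet problem.

Second, the finer layers have vastly more points than layer $j$, and their signs could cancel its error. We place the layers ever closer to a Cantor set of dimension $d-\frac12$. Component $j$ has about $R_j^{d-1/3}$ degrees of freedom, and the other layers can then influence only about $R_j^{d-1/2}$ of them.

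\subsection{A Kernel with Thin Spectral Shells}

Let $M$ be an integer and $R=M^{3/2}$. We always assume that $R$ is larger than a constant depending on $d$. Define
\[
I=\bigcup_{M\leq\ell<2M}[\ell^{3/2},\ell^{3/2}+1],\qquad\Xi=\{\xi\in\R^d:|\xi|\in I\},\qquad V=\mathrm{Vol}(\Xi)\asymp R^{d-1/3}.
\]
Then $I\subseteq[R,3R]$, and the gaps of $I$ are longer than $R^{1/3}$. Let $k=k_R$ be the radial kernel with $\hat k=1_\Xi/V$. By Plancherel's theorem, $Vk^2$ is a probability density. By \eqref{bessel},
\begin{equation}\label{kdecay}
|k(x)|\lesssim(R|x|)^{-1/2},\qquad1-k(x)\lesssim R^2|x|^2 .
\end{equation}
Although $k$ has a peak of width $1/R$, most of its $L^2$ mass lies at distance about $1$ from the origin.

\begin{lemma}\label{mass}
For $r\geq R^{-1/3}$ and real $f\in H^1$,
\begin{align}
V\int_{|x|\leq r}k^2+V\int_{|x|\geq1/r}k^2&\lesssim r,\label{loc}\\
V\iint k(y-y')^2f(y)f(y')\dd y\dd y'&\lesssim\|f\|_{H^{-1/2}}^2+R^{-2/3}\|f\|_{H^1}^2.\label{hs}
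\end{align}
\end{lemma}

\begin{proof}
The Fourier transform of $Vk^2$ is $a(\zeta)=\mathrm{Vol}(\Xi\cap(\Xi+\zeta))/V\in[0,1]$. Since the shells have width $1$, we have $1-a(\zeta)\lesssim|\zeta|$.

Suppose that $|\zeta|\leq R^{1/3}$ and $\xi,\xi-\zeta\in\Xi$. These two points lie in the same shell, so $2|\xi\cdot\zeta|\leq|\zeta|^2+\big||\xi|^2-|\xi-\zeta|^2\big|\leq7R$. This confines $\xi/|\xi|$ to a band of measure $O(1/|\zeta|)$. Hence $a(\zeta)\lesssim1/|\zeta|$ for $|\zeta|\leq R^{1/3}$. The left side of \eqref{hs} equals $\int a|\hat f|^2$, and splitting this integral at $|\zeta|=R^{1/3}$ proves \eqref{hs}.

For \eqref{loc}, fix a Schwartz function $\varphi\geq1_{B_2^d}$ with $\hat\varphi$ supported in $B_2^d$. The first term is at most
\[
\int Vk(x)^2\varphi(x/r)\dd x\lesssim r^d\int_{|\zeta|\leq1/r}a(\zeta)\dd\zeta\lesssim r .
\]
The second term is at most a constant times
\[
\int Vk(x)^2\big(1-e^{-\pi r^2|x|^2}\big)\dd x=\int\big(1-a(r\zeta)\big)e^{-\pi|\zeta|^2}\dd\zeta\lesssim r.\qedhere
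\]
\end{proof}

To remove the oscillation of $k$ we add a multiple of $h_R(x)=(1+R^2|x|^2)^{-1/12}$. This is a radial kernel, since it is a mixture of Gaussians.

\begin{lemma}\label{monotone}
For $d\geq3$ there is a constant $b$ such that $k_R+bh_R$ is a nonnegative, nonincreasing function of $r=|x|$.
\end{lemma}

\begin{proof}
The function tends to $0$, so it suffices to show $|k'(r)|\lesssim-h_R'(r)$. For $Rr\leq1$ we have $-h_R'(r)\asymp R^2r$, and the claim follows from \eqref{bessel}. For $Rr\geq1$ we have $-h_R'(r)\asymp r^{-1}(Rr)^{-1/6}$. If $d\geq4$, then \eqref{bessel} gives $|k'(r)|\lesssim R(Rr)^{-3/2}$, which is enough.

If $d=3$, then $\Omega(u)=\sin(2\pi u)/(2\pi u)$, and so
\[
r|k'(r)|\lesssim\frac1V\Big|\int_It^2\mathrm e(tr)\dd t\Big|+\frac1{Rr}.
\]
Van der Corput's inequality \cite[Theorem 2.2]{GK} states that if $f''\asymp\gamma>0$ on an interval of length at most $M$, then the sum of $\mathrm e(f(\ell))$ over the integers in it is $O(M\gamma^{1/2}+\gamma^{-1/2})$. We apply it to $f(\ell)=r\ell^{3/2}$, with $\gamma=rM^{-1/2}$, in the expansion
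\[
\int_It^2\mathrm e(tr)\dd t=\sum_{j=0}^2\binom2j\int_0^1v^j\mathrm e(vr)\dd v\sum_{M\leq\ell<2M}\ell^{3(2-j)/2}\mathrm e(r\ell^{3/2}).
\]
Each integral over $v$ is $O(1/(1+r))$, and $V\asymp MR^2$. Partial summation gives
\[
\frac1V\Big|\int_It^2\mathrm e(tr)\dd t\Big|\lesssim\frac{r^{1/2}R^{-1/6}+(Rr)^{-1/2}}{1+r}\lesssim(Rr)^{-1/6}.\qedhere
\]
\end{proof}

For $d=2$ we set $b=0$. The rest of the argument works for all $d\geq2$.

\subsection{The Lower Bound at One Scale}\label{onescale}

Put $\tau=10^{-5}$. We will choose small constants $\rho,c_1,c_2,c_3>0$ in this order, depending only on $d$.

Let $\Pi f=Vk*f$ be the orthogonal projection of $L^2(\R^d)$ onto the functions with spectrum in $\Xi$. The functions $e_x=\sqrt V\,k(\cdot-x)$ lie in its range and satisfy $\langle e_x,e_{x'}\rangle=k(x-x')$.

\medskip\noindent\textit{The queries.}
Let $Y=\{3\rho\leq|y|\leq2/\rho\}$. Fix a smooth function $0\leq P_0\leq1$ that is supported in $Y$ and equals $1$ on $\{4\rho\leq|y|\leq1/\rho\}$. By \eqref{loc} with $r=6\rho$, we can choose $\rho<1/10$ so that
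\begin{equation}\label{h1}
\|(1-P_0)e_x\|_2^2\leq\tau\qquad\text{whenever }|x|\leq2\rho .
\end{equation}

\noindent\textit{The candidate data points.}
Let $A\subseteq\rho B_2^d$ be a scaled copy of the product of $[0,1]^{d-1}$ with the middle-half Cantor set. For $r\leq1$, the $r$-neighborhood of $A$ is covered by $O(r^{-(d-1/2)})$ balls of radius $r$. The natural probability measure $\nu$ on $A$ gives mass $O(r^{d-1/2})$ to every ball of radius $r$. By \eqref{energy}, $\|\nu\|_{H^{-1/2}}\lesssim1$.

Fix a smooth radial probability density $\psi$ supported in $\frac1{100}B_2^d$, and let $\psi_r=r^{-d}\psi(\cdot/r)$. Draw $N=\lfloor c_1V\rfloor$ independent points from the density $f=\nu*\psi_r$, where $r=R^{-1/(3d)}$. We have $\|f\|_{H^{-1/2}}\lesssim1$ and $\|f\|_{H^1}\lesssim r^{-d/2-1}\leq R^{1/3}$. By \eqref{hs}, two of these points satisfy $\E k(x-x')^2\lesssim1/V$. For small $c_1$ we thus obtain a set $S$ of $N$ points, all within $R^{-1/(3d)}$ of $A$, such that
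\begin{equation}\label{h2}
\sum_{x\neq x'\in S}k(x-x')^2\leq\tau N .
\end{equation}
Since $f$ is a density, we may also require that $S$ avoids $A$ and any given finite set.

\begin{definition}[Test Functions]
A \textit{test function} is a smooth function $P\geq0$ supported in $Y$. It is \textit{$R$-regular} if
\[
\|P\|_{H^s}\leq R^{1/20}\qquad\text{and}\qquad\|P-P_0\|_{H^{-1/2}}\leq c_2 .
\]
A test function $P'$ is an \textit{$R$-refinement} of $P$ if
\[
\|P'-P\|_{H^s}\leq R^{s+1}\qquad\text{and}\qquad\|P'-P\|_{H^{-1/2}}\leq R^{-1/20}.
\]
\end{definition}

Pairing with a fixed cutoff shows that every test function satisfies $\|P\|_1\lesssim\|P\|_{H^{-1/2}}$. So regular test functions and their refinements have $L^1$ norm $O(1)$.

Regard a real function $f$ as a multiplication operator. The squared Hilbert--Schmidt norm of $\Pi f\Pi$ is then $V$ times the left side of \eqref{hs}. We can therefore choose $c_2$ so that every $R$-regular $P$ satisfies
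\begin{equation}\label{h3}
\|\Pi(P-P_0)\Pi\|_{\mathrm{HS}}^2\leq\tau N .
\end{equation}

Define $\lambda>0$ by $e^{\lambda^2}=R^{1/10}$. The next lemma is the core of the proof. It says that for most coefficient vectors, some refinement gains a multiple of $\lambda$.

\begin{lemma}\label{cover}
There is a constant $c_3>0$ with the following property. Let $P$ be $R$-regular, and let $u$ be a bounded continuous function. Let $B(P,u)$ be the set of $\beta\in[-3,3]^S$ such that
\[
\int(k*\beta+u)(P'-P)\leq c_3\lambda\qquad\text{for every $R$-refinement $P'$ of $P$}.
\]
Then $B(P,u)$ can be covered by at most $e^{N/10}$ Euclidean balls of radius $\sqrt N/10$.
\end{lemma}

\begin{proof}
We may assume that $B=B(P,u)$ is nonempty. Let $G$ be the smooth centered stationary Gaussian field with covariance $k$, and set
\[
q=e^{\lambda G-\lambda^2/2},\qquad Z=(q-1)P .
\]

\textit{Step 1: a random refinement.}
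The field $q$ has mean $1$ and covariance $e^{\lambda^2k}-1$, which is at most $e^{\lambda^2}|k|$ in absolute value. By \eqref{energy} and \eqref{kdecay},
\[
\E\|Z\|_{H^{-1/2}}^2\lesssim e^{\lambda^2}\|P\|_\infty^2\int_{|x|\leq4/\rho}|x|^{1-d}(R|x|)^{-1/2}\dd x\lesssim R^{-3/10}.
\]
A derivative of $G$ of order $j$ is Gaussian with standard deviation $O(R^j)$, and $\E q^4=e^{6\lambda^2}$. The chain rule, the product rule and Cauchy--Schwarz give
\[
\E\|Z\|_{H^s}^2\lesssim e^{3\lambda^2}(\lambda R)^{2s}\|P\|_{H^s}^2\lesssim R^{2s+1}.
\]
Hence $\Gamma=\max\{1,R^{1/20}\|Z\|_{H^{-1/2}},R^{-s-1}\|Z\|_{H^s}\}$ satisfies $\E\Gamma\leq3$. The function $P+Z/\Gamma$ is a convex combination of $P$ and $qP$, so it is nonnegative, and it is an $R$-refinement of $P$. Every $\beta\in B$ therefore satisfies $\int(k*\beta)Z\leq c_3\lambda\Gamma-\int uZ$. Since $\E Z=0$, we obtain
\begin{equation}\label{step1}
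\E\sup_{\beta\in B}\int(k*\beta)Z\leq3c_3\lambda .
\end{equation}

\textit{Step 2: only the linear part of $q$ matters.}
Write $Z=\lambda GP+Z_2$. The field $q-1-\lambda G$ is centered, with the radial covariance $g=e^{\lambda^2k}-1-\lambda^2k$. Since $|g|\leq e^{\lambda^2}k^2$, we have $|\hat g|\leq e^{\lambda^2}/V$ everywhere. For $|\zeta|\geq R/2$ we split the next integral at $|x|=R^{-1/3}$, and use \eqref{loc} and \eqref{bessel} to get
\[
|\hat g(\zeta)|=\Big|\int g(x)\Omega(|x||\zeta|)\dd x\Big|\lesssim\frac{e^{\lambda^2}R^{-1/3}}{V}.
\]
Fix $x$ and let $f=k(\cdot-x)P$, so that $\|f\|_2^2\leq\|P\|_\infty^2/V$. Since $\hat k$ vanishes on $\{|\xi|<R\}$, Young's inequality and Cauchy--Schwarz give
\[
\int_{|\zeta|<R/2}|\hat f|^2\leq\frac1V\Big(\int_{|\xi|>R/2}|\hat P|\Big)^2\lesssim\frac{R^{d-2s}\|P\|_{H^s}^2}{V}.
\]
Combining these bounds,
\[
\E|(k*Z_2)(x)|^2=\int|\hat f|^2\hat g\lesssim e^{\lambda^2}R^{-1/3}\|P\|_{H^s}^2V^{-2}\leq R^{-2/15}V^{-2}.
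\]
It follows that $\E\sup_{\beta\in B}|\int(k*\beta)Z_2|\leq3\sum_{x\in S}\E|(k*Z_2)(x)|\lesssim R^{-1/15}$. For large $R$, \eqref{step1} now yields
\begin{equation}\label{step2}
\E\sup_{\beta\in B}\int(k*\beta)\,GP\leq4c_3 .
\end{equation}

\textit{Step 3: the Gaussian process in \eqref{step2} sees most directions.}
Define $\Phi:\R^S\to L^2$ by $\Phi\beta=\sum_x\beta(x)e_x$. The process is linear in $\beta$, and its standard deviation is $V^{-1}\|\Pi P\Phi\beta\|_2$. We decompose
\[
\Pi P\Phi=\Phi-\Pi(1-P_0)\Phi+\Pi(P-P_0)\Pi\,\Phi .
\]
By \eqref{h2}, \eqref{h1} and \eqref{h3}, each of the operators $\Phi^*\Phi-\mathrm{Id}$, $(1-P_0)\Phi$ and $\Pi(P-P_0)\Pi$ has squared Hilbert--Schmidt norm at most $\tau N$. Such an operator has at most $\tau N/t^2$ singular values above $t$. So on a subspace of codimension at most $(2+64+256)\tau N\leq N/100$,
\begin{gather*}
\tfrac12\|\beta\|_2\leq\|\Phi\beta\|_2\leq2\|\beta\|_2,\qquad\|(1-P_0)\Phi\beta\|_2\leq\tfrac18\|\beta\|_2,\\
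\|\Pi(P-P_0)\Pi\,\Phi\beta\|_2\leq\tfrac1{16}\|\Phi\beta\|_2 .
\end{gather*}
On this subspace $\|\Pi P\Phi\beta\|_2\geq\frac14\|\beta\|_2$. Hence at most $N/100$ singular values of $\Pi P\Phi$ are below $\frac14$. Let $\pi$ be the orthogonal projection onto the span of the other right singular vectors. Then $\|\Pi P\Phi\beta\|_2\geq\frac14\|\pi\beta\|_2$ for all $\beta\in\R^S$.

Apply Theorem \ref{sud} to \eqref{step2} with $r=\sqrt N/(80V)$. It shows that $\pi B$ is covered by $\exp(O(c_3^2V^2/N))$ balls of radius $\sqrt N/20$. This number is at most $e^{N/20}$ if $c_3$ is small. The set $(\mathrm{Id}-\pi)B$ lies in a ball of radius $3\sqrt N$ and dimension at most $N/100$. It is covered by $121^{N/100}\leq e^{N/20}$ balls of radius $\sqrt N/20$. The product of the two covers proves the lemma.
\end{proof}

We now choose the data points by counting, in the spirit of the volume arguments of Lov\'asz, Spencer and Vesztergombi \cite{LSV}. To treat coresets as well as colorings, we call $\beta$ a \textit{relaxed coloring} of $X$ if $1\leq|\beta|\leq3$ on $X$ and $\beta=0$ elsewhere.

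\begin{lemma}\label{select}
Let $\mathcal P$ be a family of $R$-regular test functions and $\mathcal U$ a family of bounded continuous functions, each of size at most $\exp(R^{d-2/5})$. Then there are a set $X\subseteq S$ and a family $\mathcal P'\supseteq\mathcal P$ of at most $\exp(R^d)$ $R$-refinements of members of $\mathcal P$ with the following property.

Let $P\in\mathcal P$, let $u$ be within uniform distance $1$ of a member of $\mathcal U$, and let $\beta$ be a relaxed coloring of $X$. Then some $R$-refinement $P'\in\mathcal P'$ of $P$ satisfies
\[
\int(k*\beta+u)(P'-P)\geq c_3\lambda/2 .
\]
\end{lemma}

\begin{proof}
Call $X\subseteq S$ \textit{bad} if one of its relaxed colorings lies in $B(P,u)$ for some $P\in\mathcal P$ and $u\in\mathcal U$. If a relaxed coloring of $X$ is within distance $\sqrt N/10$ of $z\in\R^S$, then $X$ differs from $\{x:|z(x)|\geq\frac12\}$ in at most $N/25$ points. So each ball in Lemma \ref{cover} accounts for at most $(25e)^{N/25}\leq e^{N/5}$ bad sets. Since $N\asymp R^{d-1/3}$, the number of bad sets is at most $|\mathcal P||\mathcal U|e^{3N/10}<2^N$. Fix a set $X$ that is not bad.

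For each $P\in\mathcal P$, each $u\in\mathcal U$, and each relaxed coloring of $X$ with values in $\frac1N\mathbb Z$, choose a refinement for which the integral exceeds $c_3\lambda$. Let $\mathcal P'$ consist of these refinements and $\mathcal P$. Its size is at most $|\mathcal P|+|\mathcal P||\mathcal U|(6N+1)^N\leq\exp(R^d)$. Rounding a general pair $(u,\beta)$ changes $k*\beta+u$ by at most $2$ uniformly. This changes the integral by $O(1)$, which is at most $c_3\lambda/2$.
\end{proof}

\subsection{Interference Between Scales}

Let $L(x)=e^{-|x|/2}$ be the Laplacian kernel, for which $\hat L(\xi)\asymp(1+|\xi|^2)^{-s/2}$. Including $L$ in our kernel gives a bound on the coloring that does not involve the number of points.

\begin{lemma}\label{apriori}
Suppose that the spectral measure of $K$ satisfies $\mathrm d\mu\geq\frac12\hat L\dd\xi$. Then every finitely supported $\beta$ on $B_2^d$ satisfies $\|\beta\|_{H^{-s}}\lesssim\|K*\beta\|_\infty$.
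\end{lemma}

\begin{proof}
We have $\|L*\beta\|_2\asymp\|\beta\|_{H^{-s}}$. For $|y|\geq3$, the function $L(y-\cdot)$ agrees on $B_2^d$ with a function of $H^s$ norm $O(e^{-|y|/2})$. So $|(L*\beta)(y)|\lesssim e^{-|y|/2}\|\beta\|_{H^{-s}}$ for these $y$. Together these facts give $\|L*\beta\|_1\lesssim\|\beta\|_{H^{-s}}$. Therefore
\[
\|\beta\|_{H^{-s}}^2\lesssim\int|\hat\beta|^2\hat L\dd\mu=\int(K*\beta)(L*\beta)\dd y\lesssim\|K*\beta\|_\infty\|\beta\|_{H^{-s}}.\qedhere
\]
\end{proof}

Under such a bound, points in a thin set can produce only a few essentially different functions.

\begin{lemma}\label{interfere}
Let $W$ be a union of $n_0\leq R^d$ balls of radius $1/R$. Consider the functions $k_R*\gamma$, where $\gamma$ is finitely supported in $W$ and $\|\gamma\|_{H^{-s}}\leq R^d$. They have a $1$-net in the uniform norm of size $\exp(O(n_0\ln^{d+1}R))$.
\end{lemma}

\begin{proof}
Let $f=\gamma*\psi_{1/R}$. It is supported within distance $2/R$ of the centers $z_j$ of the balls, which is a set of volume $O(1)$. So $\|f\|_1\lesssim\|f\|_2\lesssim R^{s+d}$. Since $\hat\psi_{1/R}\geq\frac12$ on $\Xi$, any two such measures satisfy
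\[
\|k*\gamma-k*\gamma'\|_\infty\leq2\sup_{\Xi}|\hat f-\hat f'| .
\]
Partition the support to write $f=\sum_jf_j$, with $f_j$ supported within $2/R$ of $z_j$. In the integral defining $\hat f_j(\xi)$, expand $\mathrm e(-(x-z_j)\cdot\xi)$ in its Taylor series, keeping the terms of degree less than $p=\lceil\ln R\rceil$. For $\xi\in\Xi$ the total error is at most $\|f\|_1(12\pi)^p/p!$, which is below $\frac18$ for large $R$.

The truncated expansion is a linear combination of the at most $n_0p^d$ moments $\int(R(x-z_j))^\alpha f_j(x)\dd x$, $|\alpha|<p$. These moments are at most $2^p\|f\|_1=R^{O(1)}$ in absolute value. On $\Xi$, the absolute values of their coefficients sum to at most $n_0e^{6\pi d}$. If all moments of $f$ and $f'$ agree up to $(4n_0e^{6\pi d})^{-1}$, then $\|k*\gamma-k*\gamma'\|_\infty\leq1$. So $O(\ln R)$ bits for each moment suffice.
\end{proof}

\subsection{Adding the Scales}

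Let $R_1=M_1^{3/2}$ for a large constant integer $M_1$, and let $R_{j+1}=R_j^{100d}$. We construct disjoint sets $X_j$ and families $\mathcal P_j$ by induction. Start with $X_0=\{x_0\}$, where $|x_0|=2\rho$, and with $\mathcal P_0=\{P_0\}$.

At step $j\geq1$, each member of $\mathcal P_{j-1}$ arises from $P_0$ by successive refinements at the scales $R_1,\dots,R_{j-1}$. It is $R_j$-regular, because
\[
\|P_0\|_{H^s}+\sum_{1\leq i<j}R_i^{s+1}\leq R_j^{1/20}\qquad\text{and}\qquad\sum_{i\geq1}R_i^{-1/20}\leq c_2 .
\]
Cover $X_0\cup\dots\cup X_{j-1}$ and the $1/R_j$-neighborhood of $A$ by $O(R_j^{d-1/2})$ balls of radius $1/R_j$, and call their union $W_j$. Let $\mathcal U_j$ be the net that Lemma \ref{interfere} provides for $W_j$. Both $\mathcal P_{j-1}$ and $\mathcal U_j$ have size at most $\exp(R_j^{d-2/5})$. We apply Lemma \ref{select} at scale $R_j$, with $S$ disjoint from $A$ and from the earlier layers, to obtain $X_j$ and $\mathcal P_j$.

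For $i>j$, the layer $X_i$ lies within $R_i^{-1/(3d)}\leq1/R_j$ of $A$. Hence
\begin{equation}\label{inW}
A\cup\bigcup_{i\neq j}X_i\subseteq W_j .
\end{equation}
Put $X^{(m)}=X_0\cup\dots\cup X_m$ and $R_0=1$. Then $X^{(m)}\subseteq2\rho B_2^d$ and $|X^{(m)}|\leq R_m^d$.

By \eqref{kdecay}, we can fix a constant $\theta>0$ with $\theta(1+b)\leq\frac12$ and
\[
\theta\big(1+b-k_R(x)-bh_R(x)\big)\leq\tfrac14\min\{1,R^2|x|^2\}.
\]
Given nonnegative weights $w=(w_j)_{j\geq1}$ with $\sum_jw_j\leq1$, define
\[
K_w=w_0L+\theta\sum_{j\geq1}w_j\big(k_{R_j}+bh_{R_j}\big),
\]
where $w_0\in[\frac12,1]$ is chosen so that $K_w(0)=1$. This is a radial kernel. For $d\geq3$ it is positive and decreasing, by Lemma \ref{monotone}. Writing $t_j=R_j^{-2}$, its profile $\kappa_w$ satisfies
\[
1-\kappa_w(t)\leq\frac t2+\frac14\sum_{j\geq1}w_j\min\{1,t^2/t_j\}\leq\frac{3t}4+\frac14\sum_{j\geq1:\ t_j\leq t}w_j .
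\]
Consequently,
\begin{equation}\label{modulus}
K_w\text{ has modulus }\omega\quad\text{if}\quad\sum_{i\geq j}w_i\leq\omega(t_j)\ \text{ for all }j\geq1 .
\end{equation}

\begin{prop}\label{add}
Let $\beta$ be finitely supported in $X^{(m)}\cup A$, with $1\leq|\beta|\leq3$ on $X^{(m)}$. Then
\[
\|K_w*\beta\|_\infty\geq c_4\Big(1+\sum_{j=1}^mw_j\sqrt{\ln R_j}\Big),
\]
where $c_4>0$ depends only on $d$.
\end{prop}

\begin{proof}
Put $D=\|K_w*\beta\|_\infty$ and $F_j=k_{R_j}*\beta$. By Lemma \ref{apriori}, $\|\beta\|_{H^{-s}}\lesssim D$. The point $x_0$ is at distance at least $\rho/2$ from the rest of the support, so testing $\beta$ against a bump function at $x_0$ gives $D\gtrsim1$.

For $y\in Y$, the functions $L(y-\cdot)$ and $h_{R_j}(y-\cdot)$ have derivatives of order at most $s$ bounded by $O(1)$ on $\frac52\rho B_2^d$, uniformly in $j$. Their integrals against $\beta$ are therefore $O(D)$, and so
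\begin{equation}\label{sumF}
\sup_{y\in Y}\Big|\sum_{j\geq1}w_jF_j(y)\Big|\lesssim D .
\end{equation}
The formula for $\hat k_{R_j}$ also gives
\begin{equation}\label{Fnorm}
\|F_j\|_{H^t}\lesssim R_j^{t+s-(d-1/3)}D\leq R_j^{t+2}D\qquad\text{for }t\in\{-s,\tfrac12\}.
\end{equation}

We next choose test functions $P_j\in\mathcal P_j$, each an $R_j$-refinement of the previous one. If $j>m$ or $R_j<D$, take $P_j=P_{j-1}$. Otherwise, let $\beta_j$ be the restriction of $\beta$ to $X_j$. The measure $\beta-\beta_j$ is supported in $W_j$ by \eqref{inW}, and its $H^{-s}$ norm is $O(D+|X_j|)$, which is at most $R_j^d$. So $u=k_{R_j}*(\beta-\beta_j)$ is within distance $1$ of $\mathcal U_j$. Since $F_j=k_{R_j}*\beta_j+u$, Lemma \ref{select} provides $P_j$ with
\begin{equation}\label{gain}
\int F_j(P_j-P_{j-1})\gtrsim\sqrt{\ln R_j}.
\end{equation}

The other refinements barely affect $F_j$. By \eqref{Fnorm} and $s\geq3$, for every $j\geq1$,
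\[
\Big|\int F_jP_{j-1}\Big|\lesssim DR_j^{2-s+1/20}\leq D,\qquad\Big|\int F_j(P_m-P_j)\Big|\lesssim DR_j^{5/2}\sum_{i>j}R_i^{-1/20}\lesssim D .
\]
Using $\sum_{j\geq1}w_j\leq1$, $\|P_m\|_1\lesssim1$ and \eqref{sumF}, we conclude that
\[
\sum_{j\geq1}w_j\int F_j(P_j-P_{j-1})=\int\Big(\sum_{j\geq1}w_jF_j\Big)P_m+O(D)\lesssim D .
\]
By \eqref{gain}, the terms $w_j\sqrt{\ln R_j}$ with $j\leq m$ and $R_j\geq D$ sum to $O(D)$. The terms with $R_j<D$ sum to at most $D$.
\end{proof}

For real $n\geq1$, let $m(n)$ be the largest $m\geq0$ with $R_m^d\leq\sqrt n$, and put
\[
\Lambda_w(n)=1+\sum_{j=1}^{m(n)}w_j\sqrt{\ln R_j}.
\]

\begin{lemma}\label{final}
We have $\disc_{K_w}(n)\gtrsim\Lambda_w(n)$ and $\core_{K_w}(\varepsilon)\gtrsim\Lambda_w(1/\varepsilon)/\varepsilon$.
\end{lemma}

\begin{proof}
For the first bound, add points of $A$ to $X^{(m(n))}$ until there are $n$ points, and apply Proposition \ref{add}.

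For the second, we may assume that $\varepsilon$ is smaller than a constant. Let $\Lambda=\Lambda_w(1/\varepsilon)$ and $n=\lfloor c_4\Lambda/(4\varepsilon)\rfloor$, so that $n\geq\varepsilon^{-1/2}$. Extend $X^{(m(1/\varepsilon))}$ by points of $A$ to a set $E_0$ of $n$ points.

Suppose that $\core_{K_w}(\varepsilon)\leq n/4$. As long as $|E_i|>n/2$, choose an $\varepsilon$-coreset $Q_i$ of $E_i$ with at most $n/4$ points, and put $E_{i+1}=E_i\setminus Q_i$. The final set $E$ satisfies $n/4<|E|\leq n/2$. Summing the identities
\[
\KDE_{E_{i+1}}-\KDE_{E_i}=\frac{|Q_i|}{|E_{i+1}|}\big(\KDE_{E_i}-\KDE_{Q_i}\big)
\]
gives $\|\KDE_{E_0}-\KDE_E\|_\infty\leq3\varepsilon$. Now $\beta=1_{E_0}-\frac{n}{|E|}1_E$ is a relaxed coloring of $E_0$ with $\|K_w*\beta\|_\infty\leq3\varepsilon n<c_4\Lambda$. This contradicts Proposition \ref{add}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Let $m=m(n)$, where $n=1/\varepsilon$ for the coreset bound. If $m=0$, then $J_\omega(n)=O(1)$ and we take all weights $w_j$, $j\geq1$, to be zero. Otherwise take
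\[
w_j=\omega(t_j)-\omega(t_{j+1})\ \ (1\leq j<m),\qquad w_m=\omega(t_m),\qquad w_j=0\ \ (j>m).
\]
By \eqref{modulus}, $K_w$ has modulus $\omega$. The integrand $\sqrt{\ln(e\min\{n,1/t\})}$ is $O(1)$ on $[t_1,1]$, and it is $O(\sqrt{\ln R_j})$ on $[t_{j+1},t_j]$. On $[0,t_m]$ it is $O(\sqrt{\ln R_m})$, because $\sqrt n<R_{m+1}^d$. Hence $J_\omega(n)\lesssim\Lambda_w(n)$, and Lemma \ref{final} completes the proof.
\end{proof}

\section{Applications to Specific Moduli}\label{apps}

\subsection{The Threshold and Logarithmic Moduli}

For a modulus $\omega$, let $K^\omega$ be the kernel $K_w$ with $w_j=\omega(t_j)-\omega(t_{j+1})$ for all $j\geq1$. It has modulus $\omega$ by \eqref{modulus}.

\begin{proof}[Proof of Corollary \ref{threshold}]
Condition (i) says that $J_\omega(\infty)<\infty$, so it implies (ii) and (iii) by Theorem \ref{upper}. Conversely, the weights of $K^\omega$ satisfy $J_\omega(\infty)\lesssim1+\sum_jw_j\sqrt{\ln R_j}$, as in the last proof. If (i) fails, then $\Lambda_w(n)\to\infty$. By Lemma \ref{final}, $K^\omega$ then violates both (ii) and (iii).
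\end{proof}

A profile with $1-\kappa(t)=\ln^{-p}(e/t)$ near $0$ makes the integrand in \eqref{dudley} of order $r^{-1/p}$. So it satisfies \eqref{dudley} exactly when $p>1$. The true critical exponent is $\frac12$.

\begin{coro}\label{logs}
Let $d\geq3$, $p>0$ and $\omega_p(t)=\max\{t,\ln^{-p}(e/t)\}$. Put
\[
f_p(n)=\begin{cases}1&\text{if }p>1/2,\\ \ln\ln n&\text{if }p=1/2,\\ (\ln n)^{1/2-p}&\text{if }p<1/2.\end{cases}
\]
For large $n$ and small $\varepsilon$, every radial kernel with modulus $\omega_p$ has $\disc_K(n)\lesssim f_p(n)$ and $\core_K(\varepsilon)\lesssim f_p(1/\varepsilon)/\varepsilon$. The single decreasing kernel $K^{\omega_p}$ attains both bounds for all such $n$ and $\varepsilon$. The constants depend on $d$ and $p$.
\end{coro}

\begin{proof}
Integration gives $J_{\omega_p}(n)\asymp f_p(n)$. For $p\leq\frac12$, the weights of $K^{\omega_p}$ satisfy $w_j\asymp(\ln R_j)^{-p}$. Since $\ln R_j$ grows geometrically and $\ln R_{m(n)}\asymp\ln n$, we get $\Lambda_w(n)\asymp f_p(n)$. For $p>\frac12$ we use $\Lambda_w(n)\geq1$. Now apply Theorem \ref{upper} and Lemma \ref{final}.
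\end{proof}

The case $p=\frac12$ shows why the scales had to be added. The $\lceil n/4\rceil$ shortest pairs in the proof of Theorem \ref{upper} have length $O(n^{-1/d})$. By Lemma \ref{group}, half of any data set can therefore be colored with discrepancy $O(1)$. Nevertheless, a full coloring may need discrepancy of order $\log\log n$.

\subsection{Bandwidth and Impact Radius}

For $\alpha\geq1$ and $\omega(t)=\min\{1,\alpha t\}$, we have $J_\omega(n)\asymp\sqrt{\ln(e\min\{n,\alpha\})}$. So for bounded data in fixed dimension, the term $\kappa^{-1}(1/n)$ in the bounds of \cite{BR} can be replaced by $\alpha$. However, the square root of the logarithm cannot be lowered uniformly over their class.

\begin{coro}
Let $d\geq3$ and $n\geq2$. There is a decreasing radial kernel $K=\kappa(\alpha|x-y|)$ that satisfies \eqref{dudley} with an absolute constant, and for which
\[
\alpha+\kappa^{-1}(1/n)\leq n^{O(1)}\qquad\text{and}\qquad\disc_K(n)\gtrsim\sqrt{\ln n}.
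\]
In particular, Theorems 1.8 and 1.9 of \cite{BR} are attained up to factors depending only on $d$.
\end{coro}

\begin{proof}
Take $\alpha=n$ and the kernel $K_w$ from the proof of Theorem \ref{lower} for $\omega(t)=\min\{1,nt\}$. Set $\kappa(t)=\kappa_w(t/n)$. Then $1-\kappa(t)\leq t$, so $\kappa^{-1}(1-r^2/2)\geq r^2/2$, which gives \eqref{dudley}. Also $\kappa_w(t)\lesssim t^{-1/6}$, and hence $\kappa^{-1}(1/n)\lesssim n^7$.
\end{proof}

\section{Kernels Without Radial Symmetry}\label{nonradial}

For $\frac12<p<1$, every radial kernel with modulus $\omega_p$ has bounded discrepancy. General kernels obeying the same bound on $D_K$ can have polynomially large discrepancy.

\begin{prop}
Let $0<p<1$. For every $n$ there is a positive definite kernel $K$ on $\R^d$ with $K(x,x)=1$ and $1-K(x,y)\leq\omega_p(|x-y|)$ for $|x-y|\leq1$, such that
\[
\disc_K(n)\geq\tfrac1{16}\sqrt{n\,\omega_p(1/n)\,\omega_p(2^{-n})}=n^{(1-p)/2-o(1)}.
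\]
\end{prop}

\begin{proof}
Put $a=\frac14\sqrt{\omega_p(1/n)}$ and $a'=\frac14\sqrt{\omega_p(2^{-n})}$. Define a piecewise linear curve $v:\R\to\R^n$ as follows. It has $v(0)=0$, and $v(-i/n)$ is $a$ times the $i$th standard basis vector. At the times $i2^{-n}$, $1\leq i\leq2^n$, it visits all the points $a'\sigma/\sqrt n$ with $\sigma\in\{\pm1\}^n$. It is constant on each side of $[-1,1]$.

Since $\omega_p(t)/t$ is nonincreasing, two times at distance at most $t\leq1$ have images at distance at most
\[
2a\min\{1,nt\}+2a'\min\{1,2^nt\}\leq\sqrt{\omega_p(t)}.
\]
Let $\phi(x)=\big(v(x_1),\sqrt{1-|v(x_1)|^2}\big)$ and $K(x,y)=\langle\phi(x),\phi(y)\rangle$. As $|v|\leq\frac14$, we have $1-K(x,y)\leq|v(x_1)-v(y_1)|^2$, which gives the required modulus.

Take the data points $(-i/n,0,\dots,0)$ for $1\leq i\leq n$. For any coloring $\beta$, there are two queries in $B_2^d$ with $v(y_1)=\pm a'\beta/\sqrt n$. The signed sums at these queries differ by $2aa'\sqrt n$, so one of them has absolute value at least $aa'\sqrt n$.
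\end{proof}

\section{Conclusions and Remaining Questions}

For bounded data in fixed dimension $d\geq3$, the worst-case coreset complexity of decreasing radial kernels with modulus $\omega$ is $\Theta(J_\omega(1/\varepsilon)/\varepsilon)$. Thus the entropy condition of \cite{BR} can be weakened by squaring the kernel distance, and no weaker condition on the modulus guarantees coresets of size $O(1/\varepsilon)$. Our lower bounds concern the worst kernel with a given modulus, and individual kernels may behave better.

Two questions remain. First, in the plane our extremal kernels are not decreasing, and we do not know whether monotonicity lowers the worst case when $d=2$. Second, we have not tracked the dependence on $d$. It would be interesting to know whether Theorem \ref{upper} holds with a factor close to $\sqrt d$, as the chaining bound does.

\end{document}
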